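\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\idle}{\mathrm{i}}
\newcommand{\new}{\mathrm{n}}
\newcommand{\retx}{\mathrm{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Jt}{\widetilde{J}}

\title{The Price of Discounting for Age of Information\\ in Multi-User Networks with HARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheduling status updates to $M$ users over error-prone channels is studied, with a maximum age $N$ and an average transmission rate of at most $\lambda$. A deep Q-network (DQN) for this problem is trained on a cost with discount factor $\gamma$, but is judged by the long-term weighted average \emph{age of information} (AoI). We determine how much is lost when the discounted problem is solved exactly. Under standard automatic repeat request (ARQ) with error probabilities $p_j$, the resulting average AoI is at most
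$\gamma+\frac{1-\gamma}{\lambda}\sum_j\frac{1}{1-p_j}$
times the optimum, for all weights and all $N$. If $\lambda=1$ and one channel is error-free, this factor is exactly the worst case over the weights and $N$. Under the same two conditions, the worst case for hybrid ARQ (HARQ) is found within a constant factor for all non-increasing error profiles, and it can be exponential in the codeword length. For ARQ with equal weights and $\lambda=1$, the worst case over the channels and $N$ lies between $M-1/(1-\gamma)$ and $M+2$. Finally, under ARQ, a modified training cost that needs no channel knowledge limits the loss to a factor of $4$ for every $\gamma$.
\smallskip

\textbf{Index Terms:} Age of information, hybrid automatic repeat request (HARQ), constrained Markov decision process, discount factor, reinforcement learning.
\end{abstract}

\section{Introduction}

We study a source that keeps $M$ users informed about a time-varying process, using at most one transmission per slot. The \emph{age of information} (AoI) of a user is the time since the generation of the newest update that it has decoded \cite{Kaul}. Ceran, G\"und\"uz and Gy\"orgy \cite{CGG} minimize the weighted average AoI in such a network, under ARQ or HARQ and a limit on the transmission rate. For unknown channels they compare several reinforcement learning (RL) methods. The one that they find suitable for large HARQ networks is a DQN \cite{Mnih}. Unlike their other methods, it optimizes a \emph{discounted} cost, with $\gamma=0.99$.

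More data and a larger neural network serve to bring a DQN closer to the exact solution of the discounted problem. We ask how good that solution is for the average AoI, and call its worst-case ratio to the optimum the \emph{price of discounting}.

In a finite Markov decision process (MDP), discount-optimal policies are average-optimal once $\gamma$ is close enough to $1$ \cite{Blackwell}. Quantitative versions bound the loss through a mixing time \cite{Kakade}, or by $1-\gamma$ times the span of the optimal differential cost \cite{Wei,Zurek}. In the AoI problem this span grows without bound with the maximum age $N$, while the optimal AoI stays bounded. For a given $\gamma$, the span bound therefore becomes vacuous as $N$ grows. In experiments on a maintenance problem, a DQN has been seen to give up maintenance altogether, with discounting as a suggested cause \cite{Lee}.

Performance guarantees in the AoI literature concern explicit rules. These include randomized, Max-Weight and Whittle index policies \cite{Kadota18,Kadota19}, policies for multi-packet updates \cite{Zhao}, and round robin with HARQ \cite{Jiang}. Discounted Whittle indices are derived in \cite{Nino}. The policy studied here is instead the solution of a Bellman equation with exponentially many states, and no formula for it is known.

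We know of no earlier bound on its average AoI, relative to the optimum, that is uniform in the weights and in $N$. Let $R$ be the expected number of transmissions needed to deliver one update to every user. Our contributions are the following.
\begin{itemize}
\item Under ARQ, the price of discounting is at most $\gamma+(1-\gamma)R/\lambda$. It equals this value for every $\gamma$ when $\lambda=1$ and one channel is error-free. The horizon $1/(1-\gamma)$ thus has to be long compared with one round-robin cycle, but not with $N$ or with the longest update period.
\item Under HARQ, $R$ is replaced by a discounted version $R_\gamma$. When $\lambda=1$ and one channel is error-free, the price lies between $\gamma+(1-\gamma)R_\gamma$ and $\gamma+32(1-\gamma)R_\gamma$. The ARQ bound holds asymptotically when packets are short compared with the horizon.
\item Under ARQ with $\lambda=1$, a loss linear in $M$ remains possible when the weights are equal, and also when $N$ is arbitrarily large for given weights.
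\item Under ARQ, training on an explicit function of the age, which depends only on $\gamma$, guarantees a factor of $4$.
\end{itemize}
The upper bounds rest on one inequality (Lemma~\ref{lem:key}): if the ages under a discount-optimal policy are saturated at the horizon, then their weighted average is at most the optimal average AoI.

\section{System Model and Problem Formulation}
\label{sec:model}

We use the model of \cite{CGG}, with slots $t=0,1,\ldots$. The source stores one packet per user. In each slot it idles ($a_t=\idle$), replaces the packet of some user $j$ by a fresh one and transmits it ($a_t=\new_j$), or retransmits the stored packet of some user $j$ ($a_t=\retx_j$). Perfect ACK/NACK feedback follows each transmission.

A packet of user $j$ that has failed $r$ times fails again with probability $g_j(r)\in[0,1]$, independently of the past. The profile $g_j$ is non-increasing and constant from $r_{max}$ on, with $g_j(r_{max})<1$. The values $0$ and $1$ are allowed, as in the examples of \cite{CGG}. A user with $g_j\equiv0$ is \emph{error-free}. Under \emph{standard ARQ}, $g_j\equiv p_j$, the actions $\retx_j$ are not used, and we write $q_j\triangleq1-p_j$.

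If the newest packet decoded by user $j$ before slot $t$ was generated in slot $U_j(t)$, the age of the user is $\delta_{j,t}\triangleq\min\{t-U_j(t),N\}$, where $2\le N<\infty$. The state consists of these ages, the ages of the stored packets (capped at $N$), and their failure counts (capped at $r_{max}$). In the initial state $s_0$, user $j$ has age $\min\{j,N\}$, and each stored packet has age $1$ and no failures. For weights $w_j>0$, let $\Delta_t\triangleq\sum_jw_j\delta_{j,t}$ and
\[
J^\pi\triangleq\limsup_{n\to\infty}\frac1n\sum_{t<n}\E[\Delta_t],\qquad
C^\pi\triangleq\limsup_{n\to\infty}\frac1n\sum_{t<n}\Pr(a_t\ne\idle).
\]
For $\lambda\in(0,1]$, let $J^*$ be the infimum of $J^\pi$ over all causal randomized policies with $C^\pi\le\lambda$. As in \cite{CGG}, the constraint enters the cost through a Lagrange multiplier.

\begin{definition}
\label{def:opt}
Let $\gamma\in(0,1)$. A stationary, possibly randomized, policy $\pi$ is \emph{$(\gamma,\lambda)$-optimal} if, for some $\eta\ge0$, it minimizes
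\begin{equation}
\E\Big[\sum_{t\ge0}\gamma^t\big(\Delta_t+\eta\ind[a_t\ne\idle]\big)\Big]
\label{eq:disc}
\end{equation}
from every state, and satisfies $C^\pi\le\lambda$ and $\eta C^\pi=\eta\lambda$. Given $\gamma$, $\lambda$ and the error profiles, the \emph{price of discounting} $P$ is the supremum of $J^\pi/J^*$ over the weights, $N$ and the $(\gamma,\lambda)$-optimal policies.
\end{definition}

Every stationary minimizer of \eqref{eq:disc} with $\eta=0$ is $(\gamma,1)$-optimal. This is the target of the DQN in the experiments of \cite{CGG}. A stationary minimizer with $\eta>0$ and $C^\pi>0$ is $(\gamma,\lambda)$-optimal for $\lambda=C^\pi$.

For integers $a\ge0$, define
\[
\varphi(a)\triangleq\sum_{t<a}\gamma^t=\frac{1-\gamma^a}{1-\gamma},\qquad
\Phi(a)\triangleq\sum_{b=1}^a\varphi(b)=\sum_{t\ge0}\gamma^t(a-t)^+ .
\]
Thus $\varphi(a)$ is the age $a$ saturated at $1/(1-\gamma)$, and
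\begin{equation}
a=\gamma\varphi(a)+(1-\gamma)\Phi(a).
\label{eq:split}
\end{equation}
Let $S_j$ be the number of attempts needed to decode one packet of user $j$, so that $\Pr(S_j>n)=\prod_{r<n}g_j(r)$. Put
\[
m_j\triangleq\E[S_j],\quad m_j(\gamma)\triangleq\frac{\E[\varphi(S_j)]}{\E[\gamma^{S_j-1}]},\quad
R\triangleq\sum_jm_j,\quad R_\gamma\triangleq\sum_jm_j(\gamma).
\]
The number $1/m_j(\gamma)$ is the Gittins index \cite{Gittins} of a fresh packet with unit reward. It is the average of the non-decreasing sequence $1-g_j(r)$ with weights proportional to $\gamma^r\Pr(S_j>r)$, so $m_j(\gamma)\ge m_j$. Under ARQ, $m_j(\gamma)=m_j=1/q_j$.

\section{Structure of Discount-Optimal Policies}
\label{sec:structure}

Fix a $(\gamma,\lambda)$-optimal policy $\pi$. The time averages of its state distributions converge to an invariant distribution $\mu$. Let $X_j$ be the age of user $j$ under $\mu$, so that $J^\pi=\sum_jw_j\E[X_j]$, and define the \emph{saturated AoI}
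\[
\Jt_j\triangleq w_j\E[\varphi(X_j)],\qquad \Jt\triangleq\sum_j\Jt_j .
\]

We use two standard facts. First, if $\pi$ starts from $\mu$, every slot has expected cost $J^\pi+\eta\lambda$ (cf.\ \cite{Singh}). Since $\pi$ is optimal from every state, \emph{any} causal policy started from $\mu$ satisfies
\begin{equation}
\sum_{t\ge0}\gamma^t\Big(\E\big[\Delta_t+\eta\ind[a_t\ne\idle]\big]-J^\pi-\eta\lambda\Big)\ge0.
\label{eq:compare}
\end{equation}
Second, let $\sigma$ be a policy with $C^\sigma\le\lambda$. A limit point of its expected state-action frequencies defines a stationary policy together with an invariant distribution \cite{Altman}. We call this a \emph{steady-state version} of $\sigma$. Its transmission rate is at most $\lambda$, and its ages $Y_j$ satisfy $\sum_jw_j\E[Y_j]\le J^\sigma$.

\begin{lemma}
\label{lem:key}
Under ARQ or HARQ, $\Jt\le J^*$.
\end{lemma}
\begin{proof}
Start the network from $\mu$, with ages $X_j$. Independently, start a virtual network that runs a steady-state version of $\sigma$. The source copies the virtual actions and passes the real feedback to the virtual network, with one exception. When the virtual source retransmits a packet generated before slot $0$, the real source idles and simulates the feedback.

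Let $y$ be the virtual age of user $j$ in slot $t$. If $y\le t$, then either $y=N$, or the corresponding packet was generated in a slot $\ge0$ and was really delivered. In both cases the real age is at most $y$. If $y>t$, the real age is at most $X_j+t$. The real age is thus at most $\min\{y,t\}+X_j\ind[y>t]$. Moreover, $y$ is independent of $X_j$ and is distributed as $Y_j$. For fixed $x$ and $y$,
\[
(1-\gamma)\sum_{t\ge0}\gamma^t\big(\min\{y,t\}+x\ind[y>t]\big)=\gamma\varphi(y)+x-x\gamma^y .
\]
Each slot is used with probability at most $\lambda$. So \eqref{eq:compare} gives, with $X_j$ and $Y_j$ independent,
\begin{equation}
\sum_jw_j\E\big[X_j\gamma^{Y_j-1}-\varphi(Y_j)\big]\le0.
\label{eq:cross}
\end{equation}
For integers $x,y\ge1$, concavity gives $\varphi(x)\le\varphi(y)+(x-y)\gamma^{y-1}$. Summing $\gamma^i+\gamma^{y-1-i}\le1+\gamma^{y-1}$ over $0\le i<y$ gives $2\varphi(y)\le y+y\gamma^{y-1}$. Together these yield
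\[
\varphi(x)\le y+\big(x\gamma^{y-1}-\varphi(y)\big).
\]
By \eqref{eq:cross}, $\Jt\le\sum_jw_j\E[Y_j]\le J^\sigma$. Take the infimum over $\sigma$.
\end{proof}

The next comparison is with $\pi$ itself, delayed by one slot. It is an interchange argument of the kind common in scheduling.

\begin{lemma}
\label{lem:eta}
Under ARQ or HARQ, $\eta\lambda\le\gamma\Jt$.
\end{lemma}
\begin{proof}
Start from $\mu$ and idle in slot $0$. In slot $t+1$, copy slot $t$ of a virtual network that runs $\pi$ from the same initial state. The delay only affects packets generated before slot $0$. Hence, if user $i$ has virtual age $a$ in virtual slot $t$, its real age in slot $t+1$ is at most
\begin{equation}
a+\ind[t<a<N].
\label{eq:delay}
\end{equation}
Here $a$ is distributed as $X_i$. Slot $0$ contributes $-\eta\lambda$ to \eqref{eq:compare}, and the later slots contribute at most $\gamma\sum_iw_i\sum_t\gamma^t\Pr(X_i>t)=\gamma\Jt$.
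\end{proof}

\section{Discounting with the Standard ARQ Protocol}
\label{sec:arq}

Under ARQ, the inserted slot is enough to deliver an update. We state the consequence for a general age penalty, which is needed in Section~\ref{sec:learning}.

\begin{lemma}
\label{lem:insert}
Consider standard ARQ. Let $f$ be increasing, and let $\pi$ satisfy Definition~\ref{def:opt} with $\sum_jw_jf(\delta_{j,t})$ in place of $\Delta_t$ in \eqref{eq:disc}. Define $X_j$ as above, and put $d(b)\triangleq\varphi(b)\big(f(b+1)-f(b)\big)$. Then, for every $j$,
\[
\lambda q_jw_j\,\E\Big[\sum_{b=1}^{X_j}d(b)\Big]\le\sum_iw_i\E[d(X_i)].
\]
\end{lemma}
\begin{proof}
Inequality \eqref{eq:compare} holds for the new cost, with $\sum_iw_i\E[f(X_i)]$ in place of $J^\pi$. Use the policy of Lemma~\ref{lem:eta}, but transmit to user $j$ in slot $0$ with probability $\lambda$. Slot $0$ then contributes nothing to \eqref{eq:compare}. By \eqref{eq:delay}, the delay contributes at most $\gamma\sum_iw_i\E\big[d(X_i)\ind[X_i<N]\big]$.

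With probability $\lambda q_j$, independently of the virtual network, slot $0$ delivers an update. For $t<a$, the bound \eqref{eq:delay} for user $j$ then improves from $\min\{a+1,N\}$ to $t+1$. Exchanging the order of summation,
\[
\sum_{t<a}\gamma^t\big(f(\min\{a+1,N\})-f(t+1)\big)=\sum_{b=1}^ad(b)-d(N)\ind[a=N].
\]
Therefore
\[
\lambda q_jw_j\,\E\Big[\sum_{b=1}^{X_j}d(b)\Big]\le\sum_iw_i\E\big[d(X_i)\ind[X_i<N]\big]+\lambda q_jw_jd(N)\Pr(X_j=N),
\]
and the claim follows from $\lambda q_j\le1$.
\end{proof}

\begin{theorem}
\label{thm:arq}
Under standard ARQ, for all weights and all $N$, every $(\gamma,\lambda)$-optimal policy satisfies
\[
J^\pi\le\Big(\gamma+\frac{1-\gamma}{\lambda}\sum_{j=1}^M\frac1{1-p_j}\Big)J^* .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:insert} with $f(a)=a$ gives
\begin{equation}
w_j\E[\Phi(X_j)]\le m_j\Jt/\lambda .
\label{eq:peruser}
\end{equation}
By \eqref{eq:split},
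\begin{equation}
J^\pi=\gamma\Jt+(1-\gamma)\sum_jw_j\E[\Phi(X_j)].
\label{eq:Jsplit}
\end{equation}
Insert \eqref{eq:peruser} and apply Lemma~\ref{lem:key}.
\end{proof}

\section{Discounting with the HARQ Protocol}
\label{sec:harq}

Under HARQ, a whole packet has to be inserted. If it is sent in one block, the cost to frequently served users is quadratic in its length. If it is spread over a fixed fraction of the slots, the discount reduces its benefit by an exponential factor. To avoid both losses, we interleave the packet with $\pi$ and let the share of $\pi$ decay geometrically, more slowly than the discount.

\begin{theorem}
\label{thm:harq}
Consider HARQ with non-increasing error profiles.
\begin{enumerate}
\item[(i)] For all weights and all $N$, every $(\gamma,\lambda)$-optimal policy satisfies
\[
J^\pi\le\big(\gamma+(30+2/\lambda)(1-\gamma)R_\gamma\big)J^* .
\]
\item[(ii)] Fix $\lambda$. Along any sequence of networks and discount factors with $(1-\gamma)\max_jm_j\to0$ and $(1-\gamma)R\to\rho<\infty$, we have $\limsup P\le1+\rho/\lambda$.
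\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:harq}.
\end{proof}

\section{Lower Bounds on the Price of Discounting}
\label{sec:lower}

A discounted scheduler counts only about $1/(1-\gamma)$ slots of the benefit of an update. It can therefore abandon a user that would be cheap to serve in the long run. The next theorem shows that this effect accounts for the bounds above.

\begin{theorem}
\label{thm:lower}
Let $\lambda=K/T$ with integers $1\le K\le T$. Suppose that users $1,\ldots,K$ are error-free, and that the others have arbitrary non-increasing error profiles. Then, for every $\gamma\in(0,1)$,
\[
P\ge1+\gamma^{T-1}\,\frac{(1-\gamma)(R_\gamma-K)}{\lambda}.
\]
If $\lambda=1$, the bound is approached by instances in which every minimizer of \eqref{eq:disc} with $\eta=0$ incurs the loss.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}
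\label{cor:exact}
If $\lambda=1$ and user $1$ is error-free, then
\begin{align*}
&P=\gamma+(1-\gamma)\sum_{j=1}^M\frac1{1-p_j}&&\text{under standard ARQ},\\
&\gamma+(1-\gamma)R_\gamma\le P\le\gamma+32(1-\gamma)R_\gamma&&\text{under HARQ}.
\end{align*}
If $\lambda=K/T$ with $K,T$ fixed and users $1,\ldots,K$ are error-free, then $P\to1+\rho/\lambda$ in the limit of Theorem~\ref{thm:harq}(ii).
\end{corollary}
\begin{proof}
For the first two statements, combine Theorems~\ref{thm:arq} and~\ref{thm:harq}(i) with Theorem~\ref{thm:lower} for $K=T=1$. For the last, combine Theorems~\ref{thm:harq}(ii) and~\ref{thm:lower}, using $R_\gamma\ge R$ and $\gamma\to1$.
\end{proof}

The fixed redundancy profile of \cite{CGG} with codeword length $n_s$ has $S_j\ge n_s$, so $(1-\gamma)m_j(\gamma)\ge\gamma^{1-n_s}-\gamma$. For $\lambda=1$, one such user and one error-free user already give $P\ge\gamma^{1-n_s}$.

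The construction behind Theorem~\ref{thm:lower} uses unequal weights and leaves some users at the maximum age. Either feature can be removed, and the loss can still be linear in $M$.

\begin{proposition}
\label{prop:robust}
Consider standard ARQ with $\lambda=1$, $\eta=0$ and $M\ge2$.
\begin{enumerate}
\item[(i)] If all weights equal $1$, the supremum of $J^\pi/J^*$ over the error probabilities, $N$ and the discount-optimal policies lies between $M-\varphi(M)>M-\frac1{1-\gamma}$ and $M+2$.
\item[(ii)] If $p_1=0$, then for each $\epsilon>0$ there are weights such that, for all sufficiently large $N$, every discount-optimal policy has $J^\pi/J^*\ge1+\frac12(1-\gamma)(R-1)-\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

\section{Learning with a Modified Cost}
\label{sec:learning}

By Theorem~\ref{thm:arq}, the choice $1-\gamma\le\epsilon\lambda/R$ keeps the loss under ARQ below a factor $1+\epsilon$. However, $R$ depends on the unknown channels. An alternative is to keep $\gamma$ and change the cost given to the learner. Define
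\[
f_\gamma(a)\triangleq1+\sum_{b=1}^{a-1}\frac{b}{\varphi(b)} .
\]
This function is nearly linear below the horizon, and grows quadratically above it.

\begin{theorem}
\label{thm:shaped}
Consider standard ARQ, and let $\pi$ satisfy Definition~\ref{def:opt} with $\sum_jw_jf_\gamma(\delta_{j,t})$ in place of $\Delta_t$ in \eqref{eq:disc}. Then its average AoI satisfies $J^\pi\le4J^*$, for all $\gamma$, $\lambda$, $N$, weights and error probabilities.
\end{theorem}
\begin{proof}
Here $d(b)=b$, so Lemma~\ref{lem:insert} and Jensen's inequality give $\lambda q_jw_j(\E[X_j])^2\le2J^\pi$. Take a steady-state version of a policy $\sigma$ with $C^\sigma\le\lambda$, and let $\lambda_j$ be its rate of transmissions to user $j$. If $\lambda_j>0$, then
\[
w_j\E[X_j]\le\sqrt{\frac{2w_jJ^\pi}{\lambda q_j}}\le\frac{w_j}{q_j\lambda_j}+\frac{\lambda_jJ^\pi}{2\lambda}.
\]
Put $\ell_j\triangleq\min\{N,1/(q_j\lambda_j)\}$, with $\ell_j=N$ if $\lambda_j=0$. Since $X_j\le N$ and $\sum_j\lambda_j\le\lambda$, summing over $j$ gives $J^\pi\le\sum_jw_j\ell_j+J^\pi/2$.

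For $a<N$, the event $Y_j\le a$ requires a delivery in the last $a$ slots, so it has probability at most $aq_j\lambda_j$. Hence $\E[Y_j]\ge\sum_{a=0}^{N-1}(1-aq_j\lambda_j)^+\ge\ell_j/2$, and $J^\pi\le4J^\sigma$.
\end{proof}

As $\gamma\to0$ with $\eta=0$, this policy becomes a Max-Weight rule for a quadratic Lyapunov function. The passage from second to first moments in the proof follows the analysis of such rules in \cite{Kadota18,Kadota19}.

\section{Numerical Results}

Table~\ref{tab} evaluates the formulas for the discount factor used in \cite{CGG}. Its second row uses the ARQ error probabilities of that paper. The entries are worst cases, and they are consistent with the good performance reported there for a DQN with up to ten equally weighted users.

\begin{table}[h]
\caption{Worst-case ratio $J^\pi/J^*$ under standard ARQ, for $\gamma=0.99$ and $\lambda=1$}
\label{tab}
\centering
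\begin{tabular}{|l|c|c|c|}
\hline
Network & $M=50$ & $M=100$ & $M=1000$\\ \hline\hline
$p_j=0$, worst weights and $N$ (exact) & 1.49 & 1.99 & 10.99\\ \hline
$p_j=(j-1)/M$, worst weights and $N$ (exact) & 3.24 & 6.18 & 75.8\\ \hline
$w_j=1$, worst channels and $N$ (lower bound) & 10.5 & 36.6 & 900\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

We bounded the average AoI of the policy that a discounted learner aims at. For $\lambda=1$ and one error-free channel, the worst-case loss was determined exactly under ARQ and within a constant factor under HARQ. With the AoI as the training cost, no fixed discount factor gives a bounded loss over all network sizes, even if the discounted problem is solved exactly. Under ARQ, a modified cost does. Three questions remain open: the exact price for $\lambda<1$ at a fixed $\gamma$, the exact price for long HARQ packets, and whether the coefficient $\frac12$ in Proposition~\ref{prop:robust}(ii), which cannot exceed $1$, is the best possible.

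\appendices

\section{Proof of Theorem~\ref{thm:harq}}
\label{app:harq}

Fix a user $j$ and parameters $\kappa\in(0,1)$ and $\beta\in[\gamma,1)$. For $t\ge1$ put $\kappa_t\triangleq\kappa(\gamma/\beta)^{t-1}\le\kappa$. With $c\triangleq(1-\gamma)/(1-\beta)$, we have
\begin{equation}
\sum_{k<n}\beta^k\le c\,\varphi(n)\qquad\text{for all }n.
\label{eq:beta}
\end{equation}

\emph{The comparison policy.} Start from $\mu$, and let a virtual network run $\pi$ from the same initial state. Each real slot is either \emph{inserted} or \emph{copied}. Independently mark each slot $t\ge1$ with probability $\kappa_t$.

Slot $0$ is inserted and carries a fresh packet for user $j$. Until this packet is decoded, the marked slots are copied, while the unmarked slots are inserted and retransmit it. Let $S$ be its number of attempts, and let slot $D-1$ carry the last one. Then $S$ is distributed as $S_j$ and is independent of the marks. All slots $t\ge D$ are copied.

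In a copied slot the virtual network advances by one step, and the real source takes the same action. The exception is a virtual transmission to user $j$ of a packet generated before real slot $D$. In that case the source idles and simulates the feedback.

Let $v(t)$ be the number of copied slots before slot $t$. The pattern of inserted slots is independent of the virtual trajectory. So, given the pattern, the virtual state at step $v(t)$ has distribution $\mu$. We bound the contributions to \eqref{eq:compare} in turn.

\emph{Transmissions.} A copied slot has expected transmission cost at most $\eta\lambda$, and there are $S$ inserted slots. By Lemma~\ref{lem:eta}, the contribution is at most
\begin{equation}
\eta(1-\lambda)\E[\varphi(S)]\le\gamma\,\frac{1-\lambda}{\lambda}\,\E[\varphi(S)]\,\Jt .
\label{eq:c1}
\end{equation}

\emph{Users $i\ne j$.} If the virtual age at step $v(t)$ is $a$, the real age in slot $t$ is at most $a$ plus the number of inserted slots $u<t$ with $v(t)-v(u)<a$.

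Fix $u$ and $k\ge0$. For $t>u$, let $A_t$ be the event that $u$ is inserted and $v(t)-v(u)=k$. Given $A_t$, slot $t$ is copied with probability at least $\kappa_t$. At most one $t$ satisfies $A_t$ and is copied, and it has $t\ge u+k+1$. Since $\gamma^t/\kappa_t=\gamma\beta^{t-1}/\kappa$,
\[
\sum_{t>u}\gamma^t\Pr(A_t)\le\sum_{t>u}\frac{\gamma^t}{\kappa_t}\Pr(A_t,\ t\text{ copied})\le\frac\gamma\kappa\,\beta^{u+k}\Pr(u\text{ inserted}).
\]
Multiply by $w_i\Pr(X_i>k)$, sum over $u$, $k$ and $i\ne j$, and use \eqref{eq:beta} twice. The contribution of these users is at most
\begin{equation}
\gamma\,\frac{c^2}{\kappa}\,\E[\varphi(S)]\,(\Jt-\Jt_j).
\label{eq:c2}
\end{equation}

\emph{User $j$.} For $t<D$, the real age exceeds the initial age by at most $\min\{t,N\}$. For $t=D+k$, let $a$ be the virtual age. The real age is at most $a$ if $a\le k$, and at most $D+k$ otherwise. It is thus at most $a-(a-k)^++D\ind[a>k]$. The contribution of user $j$ is therefore at most
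\begin{equation}
w_j\sum_{t\ge1}\gamma^t\min\{t,N\}\Pr(D>t)+\E[D\gamma^D]\,\Jt_j-\E[\gamma^D]\,w_j\E[\Phi(X_j)].
\label{eq:c3}
\end{equation}

To bound the first two terms, let $B_k$ be binomial with parameters $k$ and $1-\kappa$, independent of $S$, and put $z_k\triangleq\Pr(S>B_k)$. Each slot is unmarked with probability at least $1-\kappa$, and $g_j$ is non-increasing. Hence $\Pr(D>l+k)\le\Pr(D>l)\,z_k$ for all $l,k\ge0$. Also, $B_k\le k$ and $\sum_k\Pr(B_k=n)=1/(1-\kappa)$. So, for any $L\le\infty$,
\begin{equation}
\sum_{k<L}\gamma^kz_k\le\frac1{1-\kappa}\sum_{n<L}\gamma^n\Pr(S>n).
\label{eq:z}
\end{equation}
With $L=\infty$ this gives
\begin{equation}
\E[D\gamma^{D-1}]\le\E[\varphi(D)]\le\frac{\E[\varphi(S)]}{1-\kappa}.
\label{eq:D}
\end{equation}

Next, under any policy in steady state,
\begin{equation}
\Pr(X_j>n)\ge\Pr(S_j>n)\qquad\text{for }n<N.
\label{eq:dom}
\end{equation}
Indeed, an age of at most $n$ in slot $n$ requires a packet that is generated and decoded within slots $0,\ldots,n-1$. In slot $k$ such a packet has failed at most $k$ times, so it is decoded with conditional probability at most $1-g_j(k)$.

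The number $\min\{t,N\}$ counts the pairs $l,k\ge0$ with $t=l+k+1$ and $k<N$. By \eqref{eq:z} with $L=N$, \eqref{eq:D} and \eqref{eq:dom},
\[
\sum_{t\ge1}\gamma^{t-1}\min\{t,N\}\Pr(D>t)\le\E[\varphi(D)]\sum_{k<N}\gamma^kz_k\le\frac{\E[\varphi(S)]\,\E[\varphi(X_j)]}{(1-\kappa)^2}.
\]

By \eqref{eq:compare}, the sum of \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3} is non-negative. Dividing by $\gamma$, we obtain
\begin{equation}
\E[\gamma^{D-1}]\,w_j\E[\Phi(X_j)]\le\E[\varphi(S_j)]\Big(\frac{c^2}\kappa(\Jt-\Jt_j)+\frac{2\Jt_j}{(1-\kappa)^2}+\frac{1-\lambda}\lambda\Jt\Big).
\label{eq:master}
\end{equation}

\emph{Part (i).} Take $\beta=\sqrt\gamma$ and $\kappa=1/4$, so that $c\le2$. The total number $Z$ of marked slots is independent of $S$, and $D\le S+Z$. Furthermore,
\[
\E[\gamma^Z]\ge1-(1-\gamma)\E[Z]=1-\kappa(1+\sqrt\gamma)\ge\tfrac12 .
\]
Hence $\E[\gamma^{D-1}]\ge\frac12\E[\gamma^{S_j-1}]$. The bracket in \eqref{eq:master} is at most $(15+1/\lambda)\Jt$, so $w_j\E[\Phi(X_j)]\le(30+2/\lambda)m_j(\gamma)\Jt$. Now use \eqref{eq:Jsplit} and Lemma~\ref{lem:key}.

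\emph{Part (ii).} Take $\beta=\gamma$, so that $c=1$, and put $\theta\triangleq(1-\gamma)\max_jm_j$. We have $\E[\varphi(S_j)]\le m_j$, and $\E[\gamma^{D-1}]\ge1-(1-\gamma)\E[\varphi(D)]\ge1-\theta/(1-\kappa)$ by \eqref{eq:D}. Suppose that $\theta<1-\kappa$. Summing \eqref{eq:master} over $j$, and using \eqref{eq:Jsplit} and Lemma~\ref{lem:key}, we get
\[
P\le\gamma+\frac{(1-\gamma)R\,(1/\kappa-1+1/\lambda)+2\theta/(1-\kappa)^2}{1-\theta/(1-\kappa)}.
\]
Pass to the limit with $\kappa$ fixed, and then let $\kappa\uparrow1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first identify the discount-optimal behavior in a family of networks.

\begin{lemma}
\label{lem:starve}
Fix $\gamma$, integers $1\le K\le T$, and $\eta$ with $\gamma\Phi(T-1)<\eta<\gamma\Phi(T)$. There is $N_0=N_0(\gamma,T,\eta)$ with the following property. Let $N\ge N_0$, let users $1,\ldots,K$ be error-free with weight $1$, and let
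\begin{equation}
\gamma w_jN<(1-\gamma)\eta\,m_j(\gamma)\qquad\text{for all }j>K.
\label{eq:light}
\end{equation}
Then, from $s_0$, every minimizer of \eqref{eq:disc} updates each user $j\le K$ exactly when its age is $T$, and never transmits to the others. If $K=T$, the same holds for every minimizer with multiplier $0$.
\end{lemma}
\begin{proof}
The cost \eqref{eq:disc} is a sum of one term per user. We show that the stated behavior is the only one that minimizes each term.

For an error-free user, a fresh packet is strictly better than a retransmission. Starting from age $1$, a deterministic stationary policy that sends fresh packets either has some period $k\le N$ or never transmits. Period $k$ costs
\[
c_k=\frac1{(1-\gamma)^2}-\frac{\gamma^k}{1-\gamma^k}\Big(\frac k{1-\gamma}-\frac\eta\gamma\Big).
\]
Using $\varphi(k+1)=1+\gamma\varphi(k)$ and \eqref{eq:split}, one finds that $c_{k+1}-c_k$ has the sign of $\gamma\Phi(k)-\eta$. Thus $c_T$ is the strict minimum, and $c_T<\lim_kc_k=(1-\gamma)^{-2}$. The cost of never transmitting tends to $(1-\gamma)^{-2}$ as $N\to\infty$. For large $N$, period $T$ is therefore the unique optimum, and the optimal action at each of the ages $1,\ldots,T$ is unique.

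Now take $j>K$, and consider the transmissions to this user up to and including its first successful one. Let $b_r$ be the expected discounted number of those that follow exactly $r$ failures of the same packet. Then $b_{r+1}\le\gamma g_j(r)b_r$. So $b_r$ equals $\gamma^r\Pr(S_j>r)$ times a non-increasing sequence. Since $1-g_j(r)$ is non-decreasing, Chebyshev's sum inequality gives
\[
\E[\gamma^\tau]=\sum_rb_r\big(1-g_j(r)\big)\le\frac1{m_j(\gamma)}\sum_rb_r ,
\]
where $\tau\le\infty$ is the slot of the first success. Compared with never transmitting, the age cost falls by at most $\E[\gamma^{\tau+1}]w_jN/(1-\gamma)$. The transmissions cost at least $\eta\sum_rb_r$. By \eqref{eq:light}, transmitting with positive probability is strictly worse than never transmitting.

Users $1,\ldots,K$ start at the distinct ages $1,\ldots,K$, so their updates never fall in the same slot. The individual optima can thus be attained together, which proves the first claim.

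Setting the multiplier to $0$ lowers the cost of any policy by at most $\eta/(1-\gamma)$. If $K=T$, the behavior above uses every slot, and its cost falls by exactly this amount. It therefore remains the unique optimum.
\end{proof}

To prove the theorem, take $\eta$ as in the lemma, with $w_j=1$ for $j\le K$ and
\[
w_j=\frac{(1-\gamma)\eta\,m_j(\gamma)}{\gamma(N+1)}\qquad\text{for }j>K.
\]
For large $N$, a stationary minimizer $\pi$ has $C^\pi=K/T=\lambda$, and so it is $(\gamma,\lambda)$-optimal. As $N\to\infty$,
\[
J^\pi=\frac{K(T+1)}2+N\sum_{j>K}w_j\ \longrightarrow\ \frac{K(T+1)}2+\frac\eta\gamma(1-\gamma)(R_\gamma-K).
\]

To bound $J^*$, choose $n_j$ with $\Pr(S_j\le n_j)\ge1/2$, and an integer $B\ge\sum_{j>K}n_j/\lambda$. Alternate between $\lceil\sqrt N\rceil$ periods of the $T$-slot schedule of the error-free users and a pause of $B$ slots. In each pause, give every user $j>K$ up to $n_j$ attempts with one fresh packet. This policy has rate at most $\lambda$. The average age of each user $j\le K$ tends to $(T+1)/2$. Each other user has average age $O(\sqrt N)$ and weight $O(1/N)$. Hence $\limsup_NJ^*\le K(T+1)/2$.

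Letting $N\to\infty$ and then $\eta\uparrow\gamma\Phi(T)$, we obtain
\[
P\ge1+\frac{2\Phi(T)}{T(T+1)}\cdot\frac{(1-\gamma)(R_\gamma-K)}\lambda .
\]
Finally, $\varphi(b)\ge b\gamma^{T-1}$ for $b\le T$, so the first fraction is at least $\gamma^{T-1}$. The statement for $\lambda=1$ follows from the last claim of Lemma~\ref{lem:starve}. \qed

\section{Proof of Proposition~\ref{prop:robust}}
\label{app:robust}

Consider the policy that picks user $j$ independently in each slot, with probability $\lambda_j$ proportional to $\sqrt{w_jm_j}$ \cite{Kadota18}. User $j$ then has average age at most $m_j/\lambda_j$. So, for every $N$,
\begin{equation}
J^*\le\Big(\sum_j\sqrt{w_jm_j}\Big)^2 .
\label{eq:random}
\end{equation}

\emph{Part (i), lower bound.} Apply Lemma~\ref{lem:starve} with $K=T=M-1$. Let user $M$ have weight $1$ and success probability $q$, and let $N$ be the largest integer below $(1-\gamma)\eta/(\gamma q)$. For small $q$, no minimizer with multiplier $0$ ever serves user $M$, so $J^\pi\ge N$. By \eqref{eq:random}, $J^*\le(K+q^{-1/2})^2$. Let $q\to0$ and then $\eta\uparrow\gamma\Phi(K)$. The resulting lower bound on the ratio tends to
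\[
(1-\gamma)\Phi(K)=K-\gamma\varphi(K)=M-\varphi(M).
\]

\emph{Part (i), upper bound.} We have $\Jt\le M/(1-\gamma)$. By \eqref{eq:peruser} and \eqref{eq:split}, it follows that $(1-\gamma)\E[\Phi(X_j)]\le\min\{N,Mm_j\}$. By \eqref{eq:dom}, a steady-state version of any policy has
\[
\E[Y_j]\ge\sum_{n<N}p_j^n\ge m_j\big(1-e^{-N/m_j}\big)\ge\frac{Nm_j}{N+m_j}\ge\frac{\min\{N,Mm_j\}}{M+1}.
\]
Now \eqref{eq:Jsplit} and Lemma~\ref{lem:key} give $J^\pi\le(\gamma+M+1)J^*$.

\emph{Part (ii).} For an integer $L\ge2$, take $w_1=1$ and $w_j=(1-\gamma)m_j/L$ for $j>1$, and let $N\ge L$. Suppose that the age of user $j$ in a state is lowered from $y$ to $1$. Running an optimal policy of either state from the other shows that the optimal discounted cost falls by an amount between $w_j(y-1)$ and $w_j(y-1)/(1-\gamma)$.

Compared with idling, a transmission to user $1$ therefore saves at least $\gamma$. A transmission to a user $j>1$ of age $x$ saves at most $\gamma q_jw_jx/(1-\gamma)=\gamma x/L$. So user $j$ is never served at an age below $L$, and its average age is at least $L/2$. Thus $J^\pi\ge1+\frac12(1-\gamma)(R-1)$. The bound \eqref{eq:random} tends to $1$ as $L\to\infty$, uniformly in $N$. \qed

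\begin{thebibliography}{99}
\bibitem{Kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{CGG} E.~T.~Ceran, D.~G\"und\"uz, and A.~Gy\"orgy, ``A reinforcement learning approach to age of information in multi-user networks with HARQ,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, pp.~1412--1426, 2021, arXiv:2102.09774.
\bibitem{Mnih} V.~Mnih \emph{et al.}, ``Human-level control through deep reinforcement learning,'' \emph{Nature}, vol.~518, 2015.
\bibitem{Blackwell} D.~Blackwell, ``Discrete dynamic programming,'' \emph{Ann. Math. Statist.}, vol.~33, 1962.
\bibitem{Kakade} S.~Kakade, ``Optimizing average reward using discounted rewards,'' in \emph{Proc. COLT}, 2001.
\bibitem{Wei} C.-Y.~Wei, M.~Jafarnia-Jahromi, H.~Luo, H.~Sharma, and R.~Jain, ``Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes,'' in \emph{Proc. ICML}, 2020.
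\bibitem{Zurek} M.~Zurek and Y.~Chen, ``Span-based optimal sample complexity for weakly communicating and general average reward MDPs,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{Lee} X.~Y.~Lee, C.~Venkatraman, and A.~Farahat, ``Planning or learning: Reliability and cost in multi-asset maintenance,'' arXiv:2609.13566.
\bibitem{Kadota18} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, 2018.
\bibitem{Kadota19} I.~Kadota, A.~Sinha, and E.~Modiano, ``Scheduling algorithms for optimizing age of information in wireless networks with throughput constraints,'' \emph{IEEE/ACM Trans. Netw.}, vol.~27, no.~4, 2019.
\bibitem{Zhao} Z.~Zhao, V.~Tripathi, and I.~Kadota, ``Scheduling policies for age minimization in wireless networks with mixed update sizes,'' arXiv:2503.23658.
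\bibitem{Jiang} Z.~Jiang, ``Round-robin is provably near-optimal for minimizing age with HARQ over heterogeneous unreliable multiaccess channels,'' arXiv:2010.10861.
\bibitem{Nino} J.~Ni\~no-Mora, ``Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis,'' arXiv:2601.13130.
\bibitem{Gittins} J.~C.~Gittins, ``Bandit processes and dynamic allocation indices,'' \emph{J. Roy. Statist. Soc. B}, vol.~41, 1979.
\bibitem{Singh} S.~P.~Singh, T.~Jaakkola, and M.~I.~Jordan, ``Learning without state-estimation in partially observable Markovian decision processes,'' in \emph{Proc. ICML}, 1994.
\bibitem{Altman} E.~Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\end{thebibliography}

\end{document}
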